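# The worst-case tail of multivariate self-normalized sums under a kurtosis bound

Claude

*Autonomous unpublished manuscript*

*Keywords:* self-normalization; multivariate kurtosis; minimax lower bounds; Bahadur–Savage theorem; coupon collector.

**Abstract**

We consider i.i.d. samples in $\mathbb R^q$ whose standardized Euclidean norm has fourth moment at most $\gamma$. For every $n$, $q$ and $\gamma$, we find the lowest level that a uniform tail bound for the squared norm of the self-normalized sum can reach within the range of that statistic. It is the largest failure probability of a coupon collector with $q+1$ weights subject to one constraint. It is also the exact minimax error of confidence regions for the mean with bounded Mahalanobis diameter. As $q\to\infty$, the worst-case tail reaches this level, up to an additive $o(1)$, already at the threshold $(1+\varepsilon)q$. In that limit, the critical sample size at a fixed error level $\delta\le 1/e$ is equivalent to $\max\{q\log q,\ (\gamma-q^2)\log(1/\delta)\}$.

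## 1 Introduction

Let $X,X_1,\dots,X_n$ be independent vectors in $\mathbb R^q$ with a common law $P$, of mean $m$ and invertible covariance $S^2$. Put $Z=S^{-1}(X-m)$ and $Z_i=S^{-1}(X_i-m)$, and write $\overline Z_n=n^{-1}\sum_iZ_i$ and $S_n^2=n^{-1}\sum_iZ_iZ_i'$. The squared norm of the self-normalized sum is

$$T_n=n\overline Z_n'S_n^{-2}\overline Z_n=n-\min_{\lambda\in\mathbb R^q}\sum_{i=1}^n(1-\lambda'Z_i)^2, \tag{1}$$

with the Moore–Penrose inverse if $S_n^2$ is singular. Thus $0\le T_n\le n$. Set $\gamma_r=E\|Z\|^r$, so that $\gamma_4\ge q^2$ is Mardia's kurtosis [12]. For $\gamma\ge q^2$, let $\mathcal P$ be the class of laws with $\gamma_4\le\gamma$. We study the worst-case tail

$$\Psi_n(t)=\sup_{P\in\mathcal P}\Pr(T_n\ge t).$$

For symmetric laws, Pinelis [15] bounded the tail of $T_n$ by a multiple of a $\chi^2(q)$ tail. For general laws, the theorem of Bahadur and Savage [2] shows that some restriction is needed. Bertail, Gautherat and Harari-Kermadec [3] showed that a bound on $\gamma_4$ is enough. For each $a>1$, they bound $\Psi_n(t)$ by a term that decays exponentially in $t$, plus a remainder of at most

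$$8\,n^{3(q-1)/(q+1)}\exp\Big(-\frac{n(1-1/a)^2}{(q+1)\gamma}\Big). \tag{2}$$

The remainder does not depend on $t$, and it is small only when $n$ is large compared with $(q+1)\gamma\ge q^3$. We ask how much of it is unavoidable, and whether another statistic could give confidence regions from fewer observations.

Later work gives precise tail approximations in fixed dimension [11, 10], and limit theorems in growing dimension for vectors with i.i.d. coordinates [14, 9]. The smallest eigenvalue of $S_n^2$, which is the source of (2), is also much better understood [16, 13, 4]. On $\mathcal P$, matrix concentration keeps it away from zero, with probability $1-\delta$, once $n$ is a large multiple of $(q+\gamma-q^2)\log(q/\delta)$. Equally likely coupons are the standard example showing that a logarithm is needed in such bounds [16].

Two works on lower bounds are close to ours. El Hanchi, Maddison and Erdogdu [4, Lemma 5] show that, in Gaussian regression with a given design law, the minimax quantile risk is infinite exactly at error levels not exceeding the probability of a singular design. The preprint [8] studies minimal sample sizes for confidence intervals, including under bounded kurtosis, and we claim no novelty for $q=1$.

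We solve the extremal problem over $\mathcal P$ exactly, in every dimension and for every sample size. We then show that, in high dimension, the threshold suggested by Gaussian theory attains the optimum to first order.

## 2 Optimal bounds for self-normalized sums

Put $d=q+1$ and $v=\gamma-q^2$. For a probability vector $p=(p_0,\dots,p_q)$, the probability that $n$ independent draws from $p$ miss at least one index is

$$c_n(p)=\sum_{\emptyset\ne J\subset\{0,\dots,q\}}(-1)^{|J|+1}\Big(1-\sum_{j\in J}p_j\Big)^n.$$

Define

$$\rho_n=\max_{p\in\Delta}c_n(p),\qquad \Delta=\Big\{p\in(0,1)^d:\ \sum_jp_j=1,\ \ \sum_j\frac1{p_j}\le d^2+v\Big\}. \tag{3}$$

The set $\Delta$ is compact and contains the uniform vector.

A *confidence region* is a random closed set $C\subset\mathbb R^q$ depending measurably on the sample, and possibly on an independent randomization. Its Mahalanobis diameter is $\operatorname{diam}_PC=\sup_{x,y\in C}\|S^{-1}(x-y)\|$. For $D<\infty$, its worst-case error is

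$$\operatorname{err}(C,D)=\sup_{P\in\mathcal P}\Pr\big(m\notin C\ \text{ or }\ \operatorname{diam}_PC>D\big).$$

For $0\le t<n$, let $C_t$ be the set of $x$ for which the statistic (1), computed from the vectors $X_i-x$, is at most $t$.

**Theorem 1.** *The following hold for all $n\ge1$, $q\ge1$ and $\gamma\ge q^2$.*

**a)** *The maximum over $\mathcal P$ of the probability that $X_1,\dots,X_n$ lie in an affine hyperplane is $\rho_n$.*

**b)** *For every $t\le n$ we have $\Psi_n(t)\ge\rho_n$, and*

$$\lim_{t\uparrow n}\Psi_n(t)=\Psi_n(n)=\rho_n.$$

**c)** *Every confidence region satisfies $\operatorname{err}(C,D)\ge\rho_n$ for every finite $D$, whereas*

$$\inf_{t<n,\ D<\infty}\operatorname{err}(C_t,D)=\rho_n.$$

The proofs are in the Appendix. The extremal laws sit on the vertices of a simplex. To compare an arbitrary law with these, we split the space into layers along the subspaces that carry the most mass per dimension. The masses of the layers provide the coupon weights, and the resulting simplex has no larger kurtosis than the original law.

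Part c) is a quantitative Bahadur–Savage theorem, and it assumes no equivariance of the region. It leaves open whether the threshold must be close to $n$ for $C_t$ to be nearly optimal. In high dimension, a threshold close to $q$ suffices.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $q\to\infty$. The following hold uniformly in $\gamma\ge q^2$, $n>q$ and $t$.*

**a)** *If $(1+\varepsilon)q\le t\le n$, then*

$$\rho_n\le\Psi_n(t)\le\rho_n+o(1).$$

**b)** *If $t\le(1-\varepsilon)q$, then $\Psi_n(t)=1-o(1)$.*

The worst-case tail therefore falls from $1$ to $\rho_n$ near $t=q$, and is asymptotically flat from there to $t=n$. Evaluating (3) gives the critical sample size.

**Corollary 1.** *Fix $\delta\in(0,1/e]$ and $\varepsilon\in(0,1)$, and put*

$$n^*=\max\{q\log q,\ (\gamma-q^2)\log(1/\delta)\}.$$

*For all $q\ge q_0(\delta,\varepsilon)$ and all $\gamma\ge q^2$:*

**a)** *if $n\le(1-\varepsilon)n^*$, then $\rho_n>\delta$, so $\operatorname{err}(C,D)>\delta$ for every region $C$ and every finite $D$;*

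**b)** *if $n\ge(1+\varepsilon)n^*$, then $\Pr(T_n\ge(1+\varepsilon)q)<\delta$ for every $P\in\mathcal P$.*

At the Gaussian value $\gamma=q(q+2)$, the critical size is $q\log q$, whereas (2) requires more than $q^3$ observations. In general only the excess $\gamma-q^2$ matters, and it is not multiplied by $\log q$.

**Remark 1.** For $p\in\Delta$, Cauchy–Schwarz gives $1/p_j+q^2/(1-p_j)\le\sum_k1/p_k$, with equality when the other weights are equal. The least possible weight is therefore $1/\kappa$, where

$$\kappa=q+1+\frac v2+\sqrt{qv+\frac{v^2}4}\ \in\ [\,q+1+v,\ 2q+1+v\,].$$

Consequently

$$(1-1/\kappa)^n\le\rho_n\le(q+1)(1-1/\kappa)^n. \tag{4}$$

For fixed $q$ and $\gamma$, the exact exponential rate is $-\log(1-1/\kappa)$. The rate in (2) is less than $1/((q+1)\gamma)$.

**Remark 2.** If $\gamma>q^2$ and $t<n$, the bound $\Psi_n(t)\ge\rho_n$ persists over laws with a density, for which $S_n^2$ is almost surely invertible when $n>q$. Move an optimal $p$ slightly towards the uniform vector, so that the kurtosis constraint becomes strict, and add a small Gaussian noise to the simplex law. By (1), the set $\{T_n>t\}$ is open, so the portmanteau theorem applies.

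**Remark 3.** Theorem 1 holds, with the same proof, under the constraint $\gamma_r\le\gamma$ for any $r>2$ and $\gamma\ge q^{r/2}$. The last condition in (3) becomes $\sum_jp_j(1/p_j-1)^{r/2}\le\gamma$. We prove Theorem 2 only for $r=4$. Its error is additive, so it does not give relative accuracy when $\rho_n\to0$.

## A Proofs of the main results

### A.1 Some lemmas

Put $W=(1,Z')'\in\mathbb R^d$, define $W_i$ likewise, and let $R=\|W\|^2$ and $G_n=\sum_{i\le n}W_iW_i'$. For $P\in\mathcal P$,

$$EWW'=I,\qquad ER=d,\qquad ER^2=\gamma_4+2q+1\le d^2+v.$$

The smallest eigenvalue of a symmetric matrix $A$ is denoted by $\mu_1(A)$. We start with the extremal laws.

**Lemma 1.** *Let $P$ give positive weights $p_0,\dots,p_q$ to $d$ affinely independent points. Then $R=1/p_j$ at the $j$-th point. In particular, $P\in\mathcal P$ if and only if $p\in\Delta$. If the sample misses one of the points, then $T_n=n$.*

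*Proof.* Let $w_j=(1,z_j')'$ be the values of $W$. Since $\sum_jp_jw_jw_j'=I$, the square matrix with columns $\sqrt{p_j}\,w_j$ is orthogonal. Hence $\|w_j\|^2=1/p_j$, and $1+z_j'z_k=0$ for $k\ne j$. If point $j$ is missed, take $\lambda=-z_j$ in (1). $\square$

The next lemma compares a general law with a simplex. Its flag of subspaces follows the construction of the Harder–Narasimhan filtration [7], or of the principal partition of a matroid [6].

**Lemma 2.** *For every law with invertible covariance, there is a probability vector $p\in(0,1)^d$ such that, for all $n$,*

$$\Pr(W_1,\dots,W_n\text{ do not span }\mathbb R^d)\le c_n(p), \tag{5}$$

*and, for every differentiable convex function $\phi$ on $[1,\infty)$,*

$$\sum_jp_j\,\phi(1/p_j)\le E\phi(R). \tag{6}$$

*Proof.* For a linear subspace $V$, put $\pi(V)=\Pr(W\in V)$. Start with $V_0=\{0\}$, which has $\pi(V_0)=0$. As long as $V_{i-1}\neq\mathbb R^d$, choose $V_i$ to maximize

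$$\frac{\pi(V)-\pi(V_{i-1})}{\dim V-\dim V_{i-1}}$$

over $V\supsetneq V_{i-1}$, and call the maximum $r_i$. It is attained because, by Fatou's lemma, $\pi$ is upper semicontinuous on each Grassmannian. It is positive because $EWW'=I$ forces $\pi(V_{i-1})<1$. Also $r_{i+1}\le r_i$, since otherwise $V_{i+1}$ would have been a better choice than $V_i$.

Let $d_i=\dim V_i-\dim V_{i-1}$. The layer $V_i\setminus V_{i-1}$ has probability $d_ir_i$. Let $p$ list each $r_i$ exactly $d_i$ times.

To prove (5), condition on the layers containing $W_1,\dots,W_n$. The points remain independent. Reveal those of layer $i$ one by one, and let $U$ be the span of $V_{i-1}$ and the points revealed so far. If $\dim U=\dim V_{i-1}+k$, the next point lies in $U$ with probability

$$\frac{\pi(U)-\pi(V_{i-1})}{d_ir_i}\le\frac k{d_i},$$

by the maximality of $r_i$. A collector holding $k$ of $d_i$ equally likely coupons draws a repeat with probability exactly $k/d_i$. Both counts move by steps of $0$ or $1$, so they can be coupled with the dimension gained never below the number of coupons held.

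Do this independently in each layer. Unconditionally, the collectors together make $n$ independent draws from $p$. If they obtain every coupon, each quotient $V_i/V_{i-1}$ is spanned by the points of its layer, and so $\mathbb R^d$ is spanned. This proves (5).

For (6), set $Y=1/r_i$ when $W$ is in layer $i$, and let $\Pi_i$ be the orthogonal projection on $V_i$. Then

$$E[R;\,W\in V_i]\le E\|\Pi_iW\|^2=\dim V_i=E[Y;\,W\in V_i],$$

with equality when $V_i=\mathbb R^d$. Thus $E(R-Y)=0$ and $E[R-Y;\,W\notin V_i]\ge0$. Since $\phi'(1/r_i)$ is nondecreasing in $i$, summation by parts gives $E[\phi'(Y)(R-Y)]\ge0$. By convexity, $E\phi(R)\ge E\phi(Y)$, which is (6). $\square$

Theorem 2 also requires control of nearly singular samples. For this we take the weights from a Laplace transform. Let $\Delta^-$ be defined as $\Delta$, with $\sum_jp_j\le1$ in place of $\sum_jp_j=1$.

**Lemma 3.** *Let $P\in\mathcal P$ and $L>0$, and let $\beta_0,\dots,\beta_q$ be the eigenvalues of $M=E(I-e^{-(L/n)WW'})$. There is $p\in\Delta^-$ with $\sum_j1/p_j=ER^2$ such that*

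$$n\beta_j\ge\psi_L(np_j),\qquad\text{where }\ \psi_L(y)=y(1-e^{-L/y}).$$

*The function $\psi_L$ is increasing.*

*Proof.* We have $M=E[g(R)WW']$, where $g(x)=\int_0^{L/n}e^{-ux}du$ is convex and decreasing. Note that $\psi_L(y)=ng(n/y)$.

Let $(u_j)$ be an orthonormal eigenbasis of $M$, and define $1/p_j=E[(u_j'W)^2R]$. These numbers sum to $ER^2$. Jensen's inequality under the probability measure $(u_j'W)^2dP$ gives

$$\beta_j\ge g(1/p_j),\qquad p_j\le E[(u_j'W)^2/R].$$

Summing the second inequality gives $\sum_jp_j\le1$. $\square$

The usual trace bound would lead to the expected number of missing coupons. We need the probability that one is missing, so we work with a determinant.

**Lemma 4.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. positive semidefinite matrices, and let $N$ be an independent Poisson variable of mean $\nu$. With $M=E(I-e^{-Y})$,*

$$E\det\big(I-e^{-(Y_1+\dots+Y_N)}\big)\ge\det(I-e^{-\nu M}).$$

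*Proof.* Put $\Phi(H)=\det(I-e^{-H})$. For $H\succ0$, its derivative in the direction $A$ is

$$\Phi'(H)[A]=\Phi(H)\operatorname{tr}\big((e^H-I)^{-1}A\big).$$

The Araki–Lieb–Thirring inequality [1] states that $\operatorname{tr}(AB)^{rk}\le\operatorname{tr}(A^rB^r)^k$ for $A,B\succeq0$ and integers $r,k\ge1$. Take $A=e^{-H/r}$ and $B=e^{-Y/r}$, and let $r\to\infty$. The Lie product formula gives $\operatorname{tr}e^{-k(H+Y)}\le\operatorname{tr}(e^{-H}e^{-Y})^k$.

The eigenvalues involved lie in $(0,1)$, so the series $-\log\det(I-A)=\sum_{k\ge1}\operatorname{tr}A^k/k$ yields

$$\begin{aligned}\Phi(H+Y)&\ge\det(I-e^{-H}e^{-Y})\\&=\Phi(H)\det\big(I+(e^H-I)^{-1}(I-e^{-Y})\big)\\&\ge\Phi(H)+\Phi'(H)[I-e^{-Y}].\end{aligned} \tag{7}$$

The last step holds because a product of two positive semidefinite matrices has nonnegative eigenvalues.

Let $(N_u)$ be an independent Poisson process of rate one. For $\eta>0$ and $0\le u\le\nu$, put $H_u=\eta I+\sum_{i\le N_u}Y_i+(\nu-u)M$. Both $\Phi$ and $\Phi'$ are bounded on $\{H\succeq\eta I\}$, so we may differentiate the Poisson series term by term. By (7),

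$$\frac{d}{du}E\Phi(H_u)=E\big[\Phi(H_u+Y)-\Phi(H_u)-\Phi'(H_u)[M]\big]\ge0.$$

Compare $u=\nu$ with $u=0$, and let $\eta\to0$. $\square$

For $y\in(0,\infty)^d$, write $F(y)=\prod_j(1-e^{-y_j})$.

**Lemma 5.** *As $q\to\infty$, uniformly in $n>q$ and $\gamma\ge q^2$,*

$$\inf_{p\in\Delta^-}F(np)\ge1-\rho_n-o(1), \tag{8}$$

$$\sup_{P\in\mathcal P}\Pr\big(\mu_1(S_n^2)\le(\log d)^{-3}\big)\le\rho_n+o(1). \tag{9}$$

*Proof.* We first show that, for $d\ge3$ and $0<a<b$,

$$0\le F(by)-F(ay)\le2\log d\,\log(b/a). \tag{10}$$

With $z_j=e^{-ay_j}$, we have

$$a\frac{\partial}{\partial a}F(ay)=\sum_jz_j\log(1/z_j)\prod_{k\ne j}(1-z_k).$$

The terms with $z_j\ge1/d$ sum to at most $\log d$, because $\sum_jz_j\prod_{k\ne j}(1-z_k)$ is a probability. Each other term is at most $(\log d)/d$. Integrating gives (10).

Given $p\in\Delta^-$, increase its largest coordinate to obtain $p'\in\Delta$. With $z=e^{-n\max_jp_j}$,

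$$F(np')-F(np)\le z(1-z)^q\le1/d.$$

Let $N$ be Poisson with mean $\nu=n+n^{2/3}$. By Poissonization and Chebyshev's inequality,

$$F(\nu p')=E[1-c_N(p')]\ge1-\rho_n-\Pr(N<n)\ge1-\rho_n-2n^{-1/3}.$$

By (10), $F(\nu p')-F(np')\le2n^{-1/3}\log d$. Since $n\ge d$, this proves (8).

For (9), apply Lemma 3 with $L=2\log^2d$, and put $\tilde y_j=\min(np_j,2\log d)$. Then

$$n\beta_j\ge(1-1/d)\tilde y_j,\qquad F(\tilde y)\ge F(np)-1/d.$$

Now let $N$ be an independent Poisson variable with mean $\nu=n-n^{2/3}$. By (10) and (8), $F(\nu\beta)\ge1-\rho_n-o(1)$.

For $A\succeq0$ we have $e^{-\mu_1(A)}\le1-\det(I-e^{-A})$. Extend the sample to an infinite sequence. Since $G_n\succeq G_N$ on $\{N\le n\}$, Lemma 4 gives

$$Ee^{-L\mu_1(G_n)/n}\le1-F(\nu\beta)+\Pr(N>n)\le\rho_n+o(1).$$

Finally, $S_n^2$ is a principal submatrix of $G_n/n$, so $\mu_1(S_n^2)\ge\mu_1(G_n)/n$. Markov's inequality bounds the probability in (9) by $e^{2/\log d}(\rho_n+o(1))$. $\square$

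### A.2 Proof of Theorem 1

**a)** The sample lies in an affine hyperplane exactly when the $W_i$ do not span $\mathbb R^d$. Taking $\phi(x)=x^2$ in Lemma 2 shows that its vector $p$ belongs to $\Delta$. So the probability is at most $\rho_n$. The simplex law with optimal weights attains this value.

**b)** Lemma 1 gives $\Psi_n(t)\ge\rho_n$ for $t\le n$. For the converse, (1) implies

$$n-T_n=\min_\lambda\,(1,-\lambda')\,G_n\,(1,-\lambda')'\ge\mu_1(G_n).$$

The standardized laws in $\mathcal P$ form a weakly compact set. Indeed, they are tight, their first two moments pass to the limit by uniform integrability, and the fourth moment is lower semicontinuous.

Take $t_k\uparrow n$ and standardized laws $P_k\in\mathcal P$ with $\Pr_{P_k}(T_n\ge t_k)\ge\Psi_n(t_k)-1/k$. Along a subsequence, $P_k$ converges to some $P\in\mathcal P$. For every $\eta>0$, the portmanteau theorem gives

$$\lim_k\Psi_n(t_k)\le\limsup_k\Pr\nolimits_{P_k}(\mu_1(G_n)\le\eta)\le\Pr\nolimits_P(\mu_1(G_n)\le\eta).$$

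Let $\eta\downarrow0$ and use a).

**c)** Let $\widehat\Sigma=n^{-1}\sum_i(X_i-\overline X_n)(X_i-\overline X_n)'$. Carrying out the minimization in (1) shows that

$$C_t=\Big\{\overline X_n+\widehat\Sigma^{1/2}u:\ \|u\|^2\le\frac t{n-t}\Big\}.$$

Hence $E(\operatorname{diam}_PC_t)^2\le4qt/(n-t)$, and

$$\operatorname{err}(C_t,D)\le\Psi_n(t)+\frac{4qt}{(n-t)D^2}.$$

Letting $D\to\infty$ and then $t\uparrow n$ gives the upper bound.

For the lower bound, we draw a simplex whose volume cannot be guessed from any one facet. Fix an optimal $p\in\Delta$. Let $U_1,\dots,U_q$ be uniform on $[0,L]$ and $Y$ uniform on $[0,K]$, all independent. With $(\mathbf e_j)$ the canonical basis of $\mathbb R^q$, put

$$a_0=Y\mathbf e_1,\qquad a_1=(Y+e^{U_1})\mathbf e_1,\qquad a_j=e^{U_j}\mathbf e_j\quad(2\le j\le q).$$

The matrix with columns $(1,a_j')'$ has determinant $V=\exp(U_1+\dots+U_q)$. By Lemma 1, $P=\sum_jp_j\delta_{a_j}$ belongs to $\mathcal P$. Generate the sample as $X_i=a_{J_i}$, with i.i.d. labels $J_i$ of law $p$, independent of the vertices.

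Condition on the randomization of $C$ and on a sequence of labels that misses some index $j$. Let $f_j(x)$ be the above determinant with $a_j$ replaced by $x$. Both $C$ and the affine function $f_j$ now depend only on $(a_k)_{k\ne j}$.

Under $P$, the variable $f_j(X)$ equals $V$ with probability $p_j$ and is zero otherwise. Its mean is $f_j(m)=p_jV$, and its standard deviation is at most $V$. Therefore $|f_j(x)-f_j(m)|\le V\|S^{-1}(x-m)\|$. If $m\in C$ and $\operatorname{diam}_PC\le D$, it follows that

$$p_jV\le\sup_{x\in C}f_j(x)\le(1+D)V.$$

This places $\log V$ in an interval determined by $(a_k)_{k\ne j}$, of length at most $\ell=\log((1+D)/\min_kp_k)$.

If $j\ge1$, then $U_j$ is independent of the family formed by these vertices and the other $U_k$. The event thus has probability at most $\ell/L$. If $j=0$, the law of $(U_1,Y+e^{U_1})$ is within total variation distance $e^L/K$ of the law of the independent pair $(U_1,Y)$. The same argument with $U_1$ then gives the bound $\ell/L+e^L/K$.

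Averaging over the labels and the randomization, we obtain

$$\operatorname{err}(C,D)\ge c_n(p)\,\big(1-\ell/L-e^L/K\big).$$

Let $K\to\infty$ and then $L\to\infty$. $\square$

### A.3 Proof of Theorem 2

**a)** By Theorem 1 and monotonicity, it suffices to prove the upper bound at $t=(1+\varepsilon)q$. Suppose it fails. Then there are $\eta>0$ and a sequence of $(q,n,\gamma,P)$, with $q\to\infty$, along which

$$\Pr(T_n\ge(1+\varepsilon)q)\ge\rho_n+\eta. \tag{11}$$

Put $s=(\log d)^{-3}$ and $\mathcal E=\{\mu_1(S_n^2)>s\}$. We show in three steps that $\Pr(\mathcal E,\ T_n\ge(1+\varepsilon)q)\to0$. Together with (9), this contradicts (11).

*i) Few weights are small.* Apply Lemma 3 with $L=\frac12\log d$, and put $y_j=np_j$. By (11), $\rho_n\le1-\eta$, so (8) gives $F(y)\ge\eta/2$ for large $q$. Hence $\min_jy_j\ge\eta/2$ and $\sum_je^{-y_j}\le\log(2/\eta)$. It follows that

$$\#\{j:y_j<L\}=O(\sqrt d),\qquad \frac{\gamma_4}n\le\sum_j\frac1{y_j}\le\frac dL+O(\sqrt d)=o(q). \tag{12}$$

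*ii) Splitting the sample.* Fix an integer $B\ge8$. Divide the indices into blocks $I_1,\dots,I_B$ with $\alpha_b=|I_b|/n\le2/B$. Put $\xi=\sqrt n\,\overline Z_n$ and

$$\sigma_b=\frac1{\sqrt n}\sum_{i\in I_b}Z_i,\qquad A_b=\frac1n\sum_{i\in I_b}Z_iZ_i',\qquad \xi_b=\xi-\sigma_b,\qquad H_b=S_n^2-A_b.$$

The pair $(\sigma_b,A_b)$ is independent of $(\xi_b,H_b)$. Since $\sum_bH_b\sigma_b=\sum_{b\ne c}A_c\sigma_b=\sum_cA_c\xi_c$, we have

$$\xi=\sum_bA_b\xi_b+\sum_b(I-H_b)\sigma_b. \tag{13}$$

Define

$$Q=\sum_b\xi_b'A_b\xi_b,\qquad \zeta_b=\sigma_b'(I-H_b)^2(H_b+sI)^{-1}\sigma_b.$$

For every $\lambda$, Cauchy–Schwarz gives $(\lambda'\sum_bA_b\xi_b)^2\le Q\,\lambda'S_n^2\lambda$. On $\mathcal E$ we also have $S_n^2\succeq(H_b+sI)/2$. Applying $S_n^{-1}$ to (13) therefore gives

$$\sqrt{T_n}\le\sqrt Q+\sum_b\sqrt{2\zeta_b}\qquad\text{on }\mathcal E. \tag{14}$$

*iii) Bounding the two terms.* Expanding the sums gives

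$$E\xi_b\xi_b'=(1-\alpha_b)I,\qquad \operatorname{Var}\|\xi_b\|^2\le2q+\frac{\gamma_4}n,\qquad E\operatorname{tr}(A_b-\alpha_bI)^2\le\frac{\gamma_4}n.$$

By independence and Cauchy–Schwarz, $E|\xi_b'(A_b-\alpha_bI)\xi_b|\le\sqrt{q\gamma_4/n}$. Using (12), we obtain

$$Q=\sum_b\alpha_b\|\xi_b\|^2+o_P(q)\le q+o_P(q). \tag{15}$$

Let $K_b$ be the number of eigenvalues of $H_b$ in $[0,1/4]$. By interlacing, it is at most the corresponding number for $\widetilde H_b=n^{-1}\sum_{i\notin I_b}W_iW_i'$.

We use the inequality $E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log Ee^{Y_i})$ for independent symmetric matrices [16, Lemma 3.4]. At least $3n/4$ indices lie outside $I_b$, so

$$EK_b\le e^{L/4}E\operatorname{tr}e^{-L\widetilde H_b}\le e^{L/4}\sum_je^{-3n\beta_j/4}.$$

If $y_j\ge L$, then $n\beta_j\ge\psi_L(L)\ge3L/5$. By (12),

$$EK_b\le d\,e^{-L/5}+O(e^{L/4}\sqrt d)=O(d^{9/10}).$$

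For $x\ge0$ we have $(1-x)^2/(x+s)\le4(1-x)^2+s^{-1}\mathbf 1_{\{x\le1/4\}}$. Also $E\operatorname{tr}(I-H_b)^2\le\alpha_b^2q+\gamma_4/n$. Since $\sigma_b$ is centered with covariance $\alpha_bI$ and is independent of $H_b$,

$$E\zeta_b\le\alpha_b\big(4\alpha_b^2q+4\gamma_4/n+s^{-1}EK_b\big)\le32q/B^3+o(q).$$

Thus $E\sum_b\sqrt{2\zeta_b}\le8\sqrt{q/B}+o(\sqrt q)$. By (14), (15) and Markov's inequality,

$$\limsup\Pr\big(\mathcal E,\ T_n\ge(1+\varepsilon)q\big)\le\frac{16}{(\sqrt{1+\varepsilon}-1)\sqrt B}.$$

Since $B$ is arbitrary, the left side is zero.

**b)** For uniform weights, $c_n(p)\to1$ whenever $n\le cq\log q$ with $c<1$ fixed [5]. So Theorem 1 b) covers the range $q<n\le\frac12q\log q$.

For larger $n$, let $Z$ be uniform on the $2q$ points $\pm\sqrt q\,\mathbf e_j$, so that $\gamma_4=q^2$. The expected number of axes missed by the sample is at most $qe^{-n/q}\le\sqrt q$. Given the axis of each observation, $T_n$ is a sum of independent terms, one for each axis visited. Each term is the square of a normalized sum of random signs, with mean $1$ and variance at most $2$. Chebyshev's inequality gives $T_n/q\to1$ in probability, uniformly in these $n$. $\square$

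### A.4 Proof of Corollary 1

**a)** If $n^*=q\log q$, use uniform weights and [5]. Otherwise $n^*=v\log(1/\delta)$, and (4) gives

$$\rho_n\ge e^{-n/(\kappa-1)}\ge e^{-n/v}\ge\delta^{1-\varepsilon}>\delta.$$

**b)** Put $x=\log(1/\delta)\ge1$. For $p\in\Delta$, let $y_j=np_j$ and $\bar y=n/d$. Then

$$\sum_j\frac{(1-y_j/\bar y)^2}{y_j}=\frac1n\Big(\sum_j\frac1{p_j}-d^2\Big)\le\frac vn\le\frac1{(1+\varepsilon)x}. \tag{16}$$

We have $c_n(p)\le\sum_je^{-y_j}$. Put $A=\sqrt{\log q}$ and split this sum into three ranges. All estimates below are for large $q$, uniformly in $\gamma$, $n$ and $p$.

The indices with $y_j\ge(1+\varepsilon/2)\log q$ contribute at most $dq^{-1-\varepsilon/2}=o(1)$.

If $A\le y_j<(1+\varepsilon/2)\log q$, then $1-y_j/\bar y\ge\varepsilon/5$, because $n\ge(1+\varepsilon)q\log q$. Since $ye^{-y}$ decreases on $[1,\infty)$, (16) shows that these indices contribute at most $25\varepsilon^{-2}Ae^{-A}=o(1)$.

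If $y_j<A$, then $y_j/\bar y=o(1)$. By (16), the sum of $1/y_j$ over these indices is at most $1/x'$, where $x'=(1+\varepsilon/2)x$. Each such $y_j$ is then at least $x'\ge1$, so their contribution is at most

$$x'e^{-x'}\sum_{j:\,y_j<A}\frac1{y_j}\le e^{-x'}.$$

Hence $\rho_n\le\delta^{1+\varepsilon/2}+o(1)$, and Theorem 2 a) completes the proof. $\square$

## References

[1] H. Araki. On an inequality of Lieb and Thirring. *Letters in Mathematical Physics*, 19:167–170, 1990.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

[3] P. Bertail, E. Gautherat, and H. Harari-Kermadec. Exponential bounds for multivariate self-normalized sums. *Electronic Communications in Probability*, 13:628–640, 2008.

[4] A. El Hanchi, C. J. Maddison, and M. A. Erdogdu. Minimax linear regression under the quantile risk. *Conference on Learning Theory*, 2024. arXiv:2406.12145.

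[5] P. Erdős and A. Rényi. On a classical problem of probability theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 6:215–220, 1961.

[6] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, pages 127–162. Springer, 2009.

[7] G. Harder and M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, 212:215–248, 1975.

[8] *How many observations does a confidence interval need?* Preprint, arXiv:2612.40279.

[9] Y. Li, G. Pan, and W. Zhou. When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903, 2026.

[10] S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Sharp Cramér-type moderate deviation for Hotelling's $T^2$ statistics. arXiv:2611.08074, 2026.

[11] W. Liu and Q.-M. Shao. A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Annals of Statistics*, 41:296–322, 2013.

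[12] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57:519–530, 1970.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

[14] G. M. Pan and W. Zhou. Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Annals of Applied Probability*, 21:1860–1910, 2011.

[15] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics*, 22:357–368, 1994.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
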